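# The Exact Trade-off Between Robustness and Large Deviation Efficiency in Stochastic Approximation on a Lattice

Claude

*Autonomous unpublished manuscript*

Procedures which locate the root of a non-decreasing regression function from observations on a lattice are compared by the exponential rate at which their error probabilities vanish. Efficiency is the ratio of this rate to its Bahadur bound. It is assumed that the observations take both signs and have finite moment generating functions, that no lattice point is a root, and that the sign of the regression function is hardest to determine next to the root. It is proved that the infimum and the supremum of the efficiency of any consistent procedure add up to at most 1. Efficiency $\rho$ under all such distributions can be combined with efficiency $\eta$ under normal errors of constant variance if and only if $\rho\le 1/2$, $\eta\le 8/9$ and $\rho+\eta\le 1$. A one-parameter family of isotonic procedures attains the whole boundary. Mukerjee's procedure, with a slowly growing bound on its range and a convention for ties, has efficiency exactly $1/2$ and cannot be improved anywhere without a loss elsewhere. When lattice points may be roots, the best distribution-free efficiency is $1/4$.

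*AMS subject classifications.* 62L20, 62G35, 60F10.
*Key words and phrases.* Stochastic approximation, isotonic regression, Bahadur efficiency, robustness.

## 1. Introduction

Suppose that at each integer $j$ we can draw observations from an unknown distribution $H_j$, whose mean $m_j$ is non-decreasing in $j$ and changes sign. Any equally spaced lattice and any target level reduce to this case. The aim is to find the two adjacent points between which the sign changes.

As an alternative to the recursion of Robbins and Monro [13], Mukerjee [11] proposed fitting an isotonic regression and observing on both sides of its zero. He proved that, with probability one, the observations are eventually confined between the last point with negative mean and the first with positive mean. He argued informally that the accumulated data should protect the method against occasional bad observations, and that it should be more efficient than Derman's up-and-down method [6]. He also suggested dividing the observations unequally between the two sides. His theorem gives no rate, so it cannot decide these matters. We ask how robust and how efficient any procedure can be, and how far the two aims conflict.

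Convergence of other lattice procedures is studied in [7, 12]. The closest rate result known to us is that of Cheshire, Ménard and Carpentier [4]. For $K$ points, sub-Gaussian errors with parameter $\sigma^2$, and $|m_j|\ge\Delta$, they place the minimax error probability after $n$ observations between $\frac14\exp(-n\Delta^2/\sigma^2)$ and $K^{12}\exp(-n\Delta^2/48\sigma^2)$. If only two known distributions can occur, the problem is one of communication with feedback. For symmetric binary noise and unrestricted questions, the exact exponent is due to Berlekamp [3] and Zigangirov [15]. In the comparison of two Bernoulli populations, Degenne [5] showed that no procedure matches the best fixed allocation everywhere, and Wang, Ariu and Proutiere [14] showed that none improves uniformly on equal allocation.

We measure efficiency in the manner of Bahadur [1], and robustness by the efficiency guaranteed over a non-parametric class, defined by (1)–(3) below. In this class a guarantee of $\rho>0$ limits the efficiency to $1-\rho$ at every model. We give isotonic procedures which provide the guarantee and, for $1/9\le\rho\le1/2$, reach the limit at every model with normal errors of constant variance. They use no step sizes and no knowledge of the variance. The minimax trade-off is also found for one-parameter exponential families, which include the bio-assay case. A second theorem allows an interval of roots, as Mukerjee did.

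Three ideas are borrowed. Moving a mean by rare outliers goes back to Bahadur and Savage [2]. Showing that a uniform guarantee constrains the allocation is the plan of [14]. Part (B) of Theorem 1 adapts Berlekamp's three-message argument, and reduces to his bound in the symmetric binary case.

## 2. Model and procedure

The interval $(c,c+1)$ is called cell $c$. Let
$$I_j=-\log\inf_s\int e^{sy}\,dH_j(y).$$
Let $\mathcal H$ be the class of models $H=(H_j)$ with the following properties.

(1) The means $m_j$ are non-decreasing, and $m_r<0<m_{r+1}$ for some $r=r(H)$.

(2) Each $H_j$ has an everywhere finite moment generating function, and gives positive probability to both $(-\infty,0)$ and $(0,\infty)$.

(3) For all $j$, $I_j\ge I(H):=\min(I_r,I_{r+1})$.

Thus $0<I(H)<\infty$. Condition (3) holds whenever $H_j$ is stochastically increasing in $j$.

A *procedure* chooses each observation point from the past, possibly with auxiliary randomization, and reports a cell $c_n$ after $n$ observations. It is not told when it will be stopped. Put
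$$e(H)=\liminf_n\,-n^{-1}\log P_H[c_n\ne r],$$
and let $\bar e(H)$ be the corresponding upper limit. The procedure is *consistent* if $P_H[c_n\neq r]\to0$ throughout $\mathcal H$. Theorem 1(A) shows that $\bar e(H)\le I(H)$ for such a procedure, so we call $e(H)/I(H)$ the *efficiency* at $H$. A procedure has *guarantee* $\rho$ if its efficiency is at least $\rho$ throughout $\mathcal H$. A positive guarantee implies consistency.

*Parametric models.* Let $F_0$ have mean zero and satisfy (2), and let $dF_t(y)=e^{ty-\kappa(t)}dF_0(y)$ be the exponential family it generates. The rate $I_j$ of $H_j=F_t$ is $\kappa(t)$. For $D>0$ let $\mathcal E(D)$ consist of the $H\in\mathcal H$ which have every $H_j$ in this family and have $I(H)\ge D$.

Let $\vartheta_-<0<\vartheta_+$ solve $\kappa=D$. For $0<\lambda<D$ let $t_-<0<t_+$ solve $\kappa=D-\lambda$, and put
$$a=t_--\vartheta_-,\qquad g=t_+-t_-,\qquad b=\vartheta_+-t_+ .$$
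As $\lambda$ increases, $g^2-ab$ decreases strictly from positive to negative values. From now on $\lambda=\lambda(D)$ is the unique value for which
$$g^2=ab.\tag{4}$$
If $F_0$ is symmetric, then $a=g=b$ and
$$\lambda=\kappa(\vartheta_+)-\kappa(\vartheta_+/3).\tag{5}$$
This covers bio-assay at the median. It also covers the *normal models*, in which $H_j=N(m_j,\sigma^2)$ and (1) holds. For these, $I(H)=\min_j m_j^2/2\sigma^2$ and $\lambda=8D/9$.

*The procedure $R(\rho,w)$.* Fix $0\le\rho\le1/2$ and $w>0$. Let $W_j$ be the sum of the observations made so far at $j$, and start with $c_0=0$. The $n$th observation is taken at an end of the cell $c=c_{n-1}$, and is said to *belong* to that cell. The end is chosen as follows.

i) If only one end satisfies $|j|\le n^{1/2}$, observe that end.

ii) Otherwise, if one end has received less than a fraction $\rho$ of the earlier observations belonging to $c$, observe that end.

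iii) Otherwise, observe $c$ if $|W_c|\le w|W_{c+1}|$, and $c+1$ if not.

After the observation, set $c_n=c-1$ if $W_c>0$, set $c_n=c+1$ if $W_{c+1}<0$, and set $c_n=c$ otherwise. The principle in iii) of sampling where the evidence is weakest is used, with a different index, in [10].

By induction, at least one end is always permitted, and
$$W_j\le0\ \text{ for } j\le c_n,\qquad W_j\ge0\ \text{ for } j>c_n.\tag{6}$$
By the max-min formula, the sample isotonic regression is therefore non-positive at observed points to the left of the reported cell and non-negative at those to its right. Also by (6), an observation made at $j$ while $W_j>0$ belongs to cell $j-1$, and one made while $W_j<0$ belongs to cell $j$.

*The procedure $M$.* After one observation at 0, this procedure runs in stages. The current cell is one which has an observed end and minimizes $S(c)=\sum_{j\le c}W_j$. If both ends have been observed before, the stage observes both. Otherwise it observes only the new end, or only the old end if the new one is not yet permitted by i). The cell reported is the current cell after the last completed stage. This is Mukerjee's procedure, apart from the bound on the range and the treatment of ties, which arise when the fit vanishes at an observed point.

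## 3. Asymptotic results

Let $N_j$ be the number of observations at $j$ among the first $n$.

**THEOREM 1.**

(A) *If a consistent procedure has guarantee $\rho\ge0$, then for every $H\in\mathcal H$*
$$\liminf_n E_HN_j/n\ge\rho\quad(j=r,\,r+1),\qquad\text{and}\qquad \bar e(H)\le(1-\rho)I(H).$$

(B) *For every procedure, every $F_0$ and every $D>0$, there is an $H\in\mathcal E(D)$ with $I(H)=D$ and $e(H)\le\lambda(D)$.*

(C) *The procedure $R(\rho,w)$ has guarantee $\rho$. If $w=g/a$, then also*
$$e(H)\ge\min\{\lambda(D),\,(1-\rho)D\}\qquad\text{for all }H\in\mathcal E(D).$$

(D) *The procedure $M$ has $e(H)=\bar e(H)=I(H)/2$ for every $H\in\mathcal H$. So does any procedure whose exponent $e$ is nowhere smaller than that of $M$.*

Thus $\min\{\lambda(D),(1-\rho)D\}$ is the exact minimax exponent over $\mathcal E(D)$ among procedures with guarantee $\rho$.

**COROLLARY.** (i) *Let $\rho,\eta\ge0$. There is a procedure with guarantee $\rho$ and with efficiency at least $\eta$ at every normal model if and only if*
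$$\rho\le\tfrac12,\qquad \eta\le\tfrac89,\qquad \rho+\eta\le1 .$$
*In that case $R(\rho,1)$ is such a procedure.*

(ii) *If $1/9\le\rho\le1/2$, then $R(\rho,1)$ has efficiency exactly $1-\rho$ at every normal model, and no procedure with guarantee $\rho$ does better at any of them. If $1/3\le\rho\le1/2$, the same holds at every model in $\mathcal E(D)$, for every symmetric $F_0$ and every $D$.*

To allow roots on the lattice, let $\mathcal H_0$ be the following class. The means are non-decreasing and take both signs; $r_-$ is the last point with negative mean and $r_+$ the first with positive mean. Condition (2) holds, and $I_j\ge I(H):=\min(I_{r_-},I_{r_+})$ whenever $m_j\ne0$. In the definition of $e(H)$, an error now means that the reported cell is not contained in $[r_-,r_+]$.

**THEOREM 2.** *Every procedure has $\inf_{\mathcal H_0}e(H)/I(H)\le1/4$. Equality is attained by sampling according to $R(1/2,1)$ and reporting an integer median of $c_0,\dots,c_{n-1}$.*

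*Notation.* Let $Y_{j1},Y_{j2},\dots$ have distribution $H_j$, all these variables being independent, and let $Y_{ji}$ be the $i$th observation at $j$. We call $i$ its *index*. Let $\epsilon_j$ be the sign of $m_j$, and put
$$V_j(i)=\epsilon_j(Y_{j1}+\dots+Y_{ji}),\qquad \ell_j=\max\{0\le i\le N_j:V_j(i)\le0\}.$$
Up to time $n$ our procedures are confined to a fixed set of $K=2\lfloor n^{1/2}\rfloor+1$ points. Chernoff's inequality gives $P[V_j(i)\le0]\le e^{-iI_j}$. Summing over the possible values of the $\ell_j$, we get
$$P_H\Big[\sum_{j:\,m_j\ne0}\ell_j\ge x\Big]\le(n+1)^Ke^{-xI(H)}.\tag{7}$$
Note that $K\log n=o(n)$. Write $d(\cdot,\cdot)$ for Kullback–Leibler divergence.

We need three lemmas. The first is standard; see [9].

**LEMMA 1.** *For any procedure, any models $H$ and $G$, and any event $A$ determined by time $n$,*
$$\sum_jE_HN_j\;d(H_j,G_j)\ \ge\ P_H(A)\log\frac1{P_G(A)}-\log2 .$$

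PROOF. By the chain rule, the left side is the divergence between the two laws of the history. This is at least the divergence between the two laws of the indicator of $A$, which is at least the right side. ∎

The other two lemmas concern a path of $R(\rho,w)$, under $H\in\mathcal H$, on which $c_n=k>r$. The case $k<r$ follows by reflection, since the proofs do not depend on how ties in iii) are broken. Let $T_c$ be the number of observations belonging to $c$, and let $n_0=(|r|+1)^2$. We use the following terms.

- For $c\ge k$, the *outer* end of cell $c$ is $c+1$ and the *inner* end is $c$. For $c\le r$, the outer end is $c$ and the inner end is $c+1$.
- An observation at $j$ is *late* if its index is at least $\ell_j+2$.
- A cell is *free* if some late observations belong to it and the last of them was made after time $n_0$ under rule iii).
- The first $n_0$ observations, and those with index $\ell_j+1$ or $N_j$, are *exceptional*.

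**LEMMA 2.** *Every late observation is at the outer end of the cell to which it belongs. The number of unexceptional late observations belonging to $c$ is at most $(1-\rho)T_c$. It is at most $\rho T_c$ if $c$ is not free.*

PROOF. By (6), $\ell_j=N_j$ for $r<j\le k$. A late observation is made while $V_j>0$. Hence either $j>k$ and it belongs to cell $j-1$, or $j\le r$ and it belongs to cell $j$. This proves the first statement.

Consider the last late observation belonging to $c$. It has index $N_j$ and is exceptional. If it was made by time $n_0$, all the earlier ones are exceptional too. Otherwise $j$, $r$ and $r+1$ were permitted when it was made, and hence so was the inner end. It was therefore chosen by ii) or iii).

Under ii), fewer than $\rho T_c$ earlier observations belonging to $c$ were at the outer end. Under iii), the inner end had received at least a fraction $\rho$, so at most $(1-\rho)T_c$ were at the outer end. Finally, $\rho\le1-\rho$. ∎

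The next lemma is the main step. In a free cell, the correct evidence at the outer end was matched by an excursion at the inner end. We use that excursion to bring the late observations into a Chernoff bound.

**LEMMA 3.** *Let $H\in\mathcal E(D)$ and $w=g/a$. There is a non-random collection of at most $\{2(n+1)^5\}^K$ finitely supported arrays $(s_{ji})$, each satisfying*
$$\prod_{j,i}E\exp(-s_{ji}\epsilon_jY_{ji})\le C\exp\big[3DK-n\min\{\lambda,(1-\rho)D\}\big],\tag{8}$$
*such that on $[c_n>r]$ one of them has $\sum_{j,i}s_{ji}\epsilon_jY_{ji}\le0$. The constant $C$ does not depend on $n$.*

PROOF. Put
$$(s_j^-,s_j,s_j^+)=\begin{cases}(b,\ \vartheta_+,\ b+g),& j>r,\\ (a,\ -\vartheta_-,\ a+g),& j\le r.\end{cases}$$
Then $0<s_j^-<s_j<s_j^+$ and $s_j^+-s_j^-=g$. If $j>r$, then $H_j=F_t$ with $t\ge\vartheta_+$, and convexity gives $\kappa(t-s)-\kappa(t)\le\kappa(\vartheta_+-s)-D$ for $s\ge0$. With the corresponding inequality for $j\le r$, this yields
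$$E\exp(-s_j\epsilon_jY_{ji})\le e^{-D},\qquad E\exp(-s_j^{\pm}\epsilon_jY_{ji})\le e^{-\lambda}.\tag{9}$$

Let $c$ be free, with outer end $j$ and inner end $j'$. Write $V,\ell,s,s^\pm$ for the quantities attached to $j'$. Let $p$ be the number of observations made at $j'$ before the last observation at $j$. By (4), $w=g/a=b/g$, so rule iii) gives $s_j^-V_j(N_j-1)\le g|V(p)|$ whichever end is the outer one. Since $V_j(\ell_j+1)>0$,
$$O_c:=s_j^-\{V_j(N_j-1)-V_j(\ell_j+1)\}\le g|V(p)|.\tag{10}$$
We offset $O_c$ by a correction $U_c$ at the inner end.

Suppose first that $c\ne r$. By (6), $V(p)\le0$, so $p\le\ell$. Let $u$ be the last index in $[0,p]$ with $V(u)\ge0$. Let $v$ be the first index in $[p,\ell]$ with $V(v)\ge0$, or $v=\ell$ if there is none. Put
$$U_c=(s^+-s)\{V(p)-V(u)\}+(s^--s)\{V(v)-V(p)\}.$$
Then $U_c\le-g|V(p)|-(s-s^-)V(v)$. Either $V(v)\ge0$ or $v=\ell$, and $V(\ell)\le0$. In both cases (10) gives
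$$O_c+U_c\le-s_{j'}V_{j'}(\ell_{j'}).\tag{11}$$

Suppose next that $c=r$. Now $j'=r+1$, $V(p)\ge0$ and $\ell=N_{r+1}$. Let $u$ be the last index in $[0,p]$, and $v$ the first in $[p,\ell]$, at which $V\le0$. Put
$$U_r=(s^--s)\{V(p)-V(u)\}+(s^+-s)\{V(v)-V(p)\}.$$
Then $U_r\le-gV(p)$, so $O_r+U_r\le0$.

Free cells other than $r$ have distinct inner ends. Together with (11), this shows that
$$\sum_js_jV_j(\ell_j)+\sum_{c\text{ free}}(O_c+U_c)\le0.\tag{12}$$
Let $s_{ji}$ be the coefficient of $\epsilon_jY_{ji}$ in (12). The array is determined by giving, for each point $j$, the numbers $\ell_j$ and $N_j$, whether $j$ is the outer end of a free cell, and if so the numbers $u,p,v$. At most $\{2(n+1)^5\}^K$ arrays can therefore arise. It remains to verify (8) for each of them.

The correction $U_c$ affects the indices $u+1,\dots,v$ at $j'$. For $u+2\le i\le v$, the sum $V(i-1)$ is strictly negative if $c\ne r$ and strictly positive if $c=r$. In either case observation $i$ belongs to $c$, by (6). Declare the observation with index $u+1$ exceptional as well. There are then at most $n_0+3K$ exceptional observations, and the others have the following coefficients.

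- One belonging to a free cell has coefficient $s_j^-$, $s_j$ or $s_j^+$.
- One belonging to any other cell $c$ has coefficient $s_j$, unless it is late, when it has coefficient 0. By Lemma 2, at most $\rho T_c$ are late.

The exceptional observations have coefficients in $\{0,s_j^-,s_j,s_j^+\}$, unless they receive two corrections. That can happen only at $r+1$, and to at most two observations, which by (2) contribute a bounded factor. By (9), the remaining factors in (8) have product at most
$$\exp\Big[D(n_0+3K)-\lambda\sum_{c\text{ free}}T_c-(1-\rho)D\sum_{c\text{ not free}}T_c\Big].$$
Since $\sum T_c=n$, this proves (8). ∎

PROOF OF THEOREM 1. (A) Fix $H\in\mathcal H$, $0<\gamma<I(H)$ and $\delta>0$. Define a model $G$ by adding outliers, as follows.

- At $r+1$, subtract $L$ from the observation with probability $1-e^{-\gamma}$.
- At each $j\le r$, subtract $L'$ with probability $1-e^{-\delta}$.
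- Leave the other points unchanged.

Take $L$ so large that the new mean at $r+1$ is negative, and then $L'$ so large that the new means are non-decreasing. Then $r(G)=r+1$ and (2) holds.

Let $\phi$ be the moment generating function of $H_{r+1}$. The rate of $G_{r+1}$ is
$$-\log\inf_{s\ge0}\phi(s)\{e^{-\gamma}+(1-e^{-\gamma})e^{-sL}\}.$$
This is at most $\gamma$, since $\phi(s)\ge1$ for $s\ge0$. Taking $s=L^{-1/2}$ shows that it tends to $\gamma$ as $L\to\infty$. The rates at $j\le r$ have not decreased, since the infima defining them are attained at positive $s$. Hence $G\in\mathcal H$ and $I(G)\to\gamma$.

As measures, $G_{r+1}\ge e^{-\gamma}H_{r+1}$, so $d(H_{r+1},G_{r+1})\le\gamma$. Likewise $d(H_j,G_j)\le\delta$ for $j\le r$. The event $[c_n=r]$ has probability tending to 1 under $H$ and is an error under $G$. Lemma 1 gives
$$\gamma\liminf_nE_HN_{r+1}/n+\delta\ge\rho I(G).$$
Let $L\to\infty$ and then $\delta\to0$. This proves the first assertion for $r+1$, and reflection proves it for $r$.

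For the second assertion we may suppose that $I(H)=I_{r+1}$. Let $s^*$ minimize $\phi$. For $s<s^*$, obtain $Q$ from $H$ by replacing $H_{r+1}$ with $e^{sy}dH_{r+1}(y)/\phi(s)$. As $s\uparrow s^*$, the mean of $Q_{r+1}$ increases to 0, its rate tends to 0, and $d(Q_{r+1},H_{r+1})\to I(H)$. For $s$ near $s^*$, therefore, $Q\in\mathcal H$ and $r(Q)=r+1$.

The first assertion, applied to $Q$ at the point $r+2$, gives $\limsup E_QN_{r+1}/n\le1-\rho$. Lemma 1, applied to $Q$, $H$ and the event $[c_n=r+1]$, now gives
$$\bar e(H)\le(1-\rho)\,d(Q_{r+1},H_{r+1}).$$
Let $s\uparrow s^*$.

(B) For $k=0,1,2$, let $H^k$ equal $F_{\vartheta_-}$ at $j\le k$ and $F_{\vartheta_+}$ at $j>k$. These models have $I(H^k)=D$ and differ only at the points 1 and 2. If (B) fails, there is an $\varepsilon>0$ such that $P_{H^k}[c_n\ne k]\le e^{-(\lambda+\varepsilon)n}$ for all three models and all large $n$.

Put $\mu_\pm=|\kappa'(t_\pm)|$. From $d(F_t,F_\vartheta)=(t-\vartheta)\kappa'(t)+\kappa(\vartheta)-\kappa(t)$ we get
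$$\begin{aligned}d(F_{t_-},F_{\vartheta_-})&=\lambda-a\mu_-,& d(F_{t_-},F_{\vartheta_+})&=\lambda+(g+b)\mu_-,\\ d(F_{t_+},F_{\vartheta_+})&=\lambda-b\mu_+,& d(F_{t_+},F_{\vartheta_-})&=\lambda+(g+a)\mu_+.\end{aligned}$$

Run the procedure under an auxiliary law $Q$. Points other than 1 and 2 always have the distribution common to the three models. For the first $n$ observations, point 1 has distribution $F_{t_-}$ and point 2 has $F_{t_+}$. At time $n$ put $A=\mu_-N_1$ and $B=\mu_+N_2$, and continue as follows.

- If $aA\ge gB$, run $\lceil B/\mu_-\rceil$ more steps, with $F_{\vartheta_-}$ at 1 and $F_{t_-}$ at 2.
- Otherwise $bB>gA$, by (4). Run $\lceil A/\mu_+\rceil$ more steps, with $F_{t_+}$ at 1 and $F_{\vartheta_+}$ at 2.

The final time $\tau$ lies between $n$ and a constant multiple of $n$. Let $\Lambda_k$ be the log likelihood ratio of $Q$ to $P_{H^k}$ at time $\tau$. It is the sum $D_k$ of the conditional divergences of the observations, plus a martingale of variance $O(n)$.

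Each step after time $n$ contributes to $D_k$ either zero or one of the divergences above. In the first case,
$$\begin{aligned}D_1&\le\lambda\tau-aA-bB+(g+b)B+O(1),\\ D_2&\le\lambda\tau-aA+(g+a)B-aB .\end{aligned}$$
Both are at most $\lambda\tau+O(1)$. In the second case the same calculation bounds $D_0$ and $D_1$ by $\lambda\tau+gA-bB+O(1)\le\lambda\tau+O(1)$.

With $Q$-probability tending to 1, then, $\Lambda_k\le\lambda\tau+\varepsilon n/2$ for two values of $k$. For at least one of these, $c_\tau\ne k$. Therefore
$$1-o(1)\le\sum_{k=0}^2\sum_{t\ge n}e^{\lambda t+\varepsilon n/2}P_{H^k}[c_t\ne k]\le3e^{\varepsilon n/2}\sum_{t\ge n}e^{-\varepsilon t}\to0,$$
which is a contradiction.

(C) An observation with index greater than $\ell_j$ is late or exceptional. By Lemma 2 and its reflection, $c_n\ne r$ implies $\sum\ell_j\ge\rho n-n_0-2K$. The guarantee follows from (7).

For a fixed array, Markov's inequality bounds $P[\sum s_{ji}\epsilon_jY_{ji}\le0]$ by the left side of (8). Summing over the $e^{o(n)}$ arrays of Lemma 3 and its reflection proves the second assertion.

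(D) By (A), it suffices to show that $M$ has guarantee $1/2$. Because $M$ observes in pairs, (6) may fail, and we need a substitute. Put
$$X=S(r+1)-\min_{c\le r}S(c),\qquad X'=S(r+1)-\min_{c\ge r+2}S(c).$$
Here $X$ depends only on observations at points $j\le r+1$, and $X'$ only on those at $j\ge r+2$. Let $y^*$ be the maximum of 0 and the observations so far made at $r+1$. We claim that $\min(X,X')\le y^*$ after every stage.

The claim holds after the first observation, when $X$ or $X'$ is zero. A stage in a cell $c\le r$ begins with $X'\le X$ and leaves $X'$ unchanged. A stage in a cell $c\ge r+2$ begins with $X\le X'$ and leaves $X$ unchanged. A stage in cell $r+1$ begins with $X\le0$ and ends with $X\le y^*$. This proves the claim.

Now suppose that the reported cell is $k>r$, and compute $N_j$ and $\ell_j$ from the completed stages. If $k=r+1$, then $W_{r+1}\le0$. If $k>r+1$, then $W_{r+1}\le X=\min(X,X')\le y^*$. In both cases the observations at $r+1$, with at most one omitted, have a non-positive sum.

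There are at least $n/2-1$ completed stages. Set aside the first $n_0$, and the at most $K$ which observe a new point. Each remaining stage in cell $r$ or $r+1$ observes the point $r+1$. Each in a cell $c\ge r+2$ observes $c$ while $W_c\le0$, and each in a cell $c<r$ observes $c+1$ while $W_{c+1}\ge0$. Hence
$$N_{r+1}+\sum_{j\ne r+1}\ell_j\ge n/2-n_0-2K-1.$$
Argue as for (7), summing also over $N_{r+1}$ and the omitted index. This gives $P_H[c_n>r]\le\exp\{-nI(H)/2+o(n)\}$. The case $c_n<r$ follows by reflection. ∎

PROOF OF THE COROLLARY. If $\rho>0$, (A) gives $\rho\le1-\rho$ and $\eta\le1-\rho$. For any $\rho$, (B) gives $\eta\le8/9$. For symmetric $F_0$ we have $g/a=1$ for every $D$, so (C) applies to $R(\rho,1)$ with $D=I(H)$. This proves (i).

For (ii), the bounds in (A) and (C) coincide whenever $\lambda(D)\ge(1-\rho)D$. In the normal case $\lambda=8D/9$. For every symmetric $F_0$, (5) and the convexity of $\kappa$ give $\lambda\ge2D/3$. ∎

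PROOF OF THEOREM 2. We first treat the proposed procedure. Take $n_0=\max(r_-^2,r_+^2)$. If the median is at least $r_+$, then $\sum_{c\ge r_+}T_c\ge n/2$.

For $c\ge r_+$, consider the last observation belonging to $c$ at its right end. If it was made after time $n_0$, both ends were permitted, so at most $T_c/2+1$ of the observations belonging to $c$ are at that end. Those at the left end were made while $W_c\le0$, so there are at most $\ell_c+1$ of them. Hence
$$\sum_{j\ge r_+}\ell_j\ge n/4-n_0-2(K+1).$$
By (7) and reflection, $e(H)\ge I(H)/4$.

For the converse, fix an integer $J$ and a number $\Gamma\ge3$, and let $p=e^{-\Gamma}$. Define two distributions.

- $G_1$ puts mass $p$ at each of $1$ and $-1$, and the rest at $-\Gamma$.
- $G_2$ puts mass $p^2$ at $1$, mass $1/3$ at each of $-1$ and $-\Gamma$, and the rest at the point which makes its mean equal to that of $G_1$. This point is less than $-1$.

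Their common mean is negative. Evaluating the moment generating functions at $1$ and at $\Gamma$ respectively shows that both rates are at least $\Gamma-\log5$.

Fix the auxiliary randomization of an arbitrary procedure, and let $n$ be a multiple of $J$. We supply artificial responses in $J$ periods of $n/J$ steps, using nested blocks of integers which start from $B_1=\{1,\dots,(2J)^J\}$. In period $i$ the response is $-\Gamma$ to the left of $B_i$, $-1$ on its left half, $1$ on its right half, and $\Gamma$ to its right.

Let $\alpha_i$ and $\beta_i$ be the numbers of observations made in the left and right halves during period $i$. At the end of the period, choose the right half with probability $\alpha_i/(\alpha_i+\beta_i)$ and the left half otherwise, reading $0/0$ as 0. Divide the chosen half into $J$ equal blocks, and let $B_{i+1}$ be one which was least observed in the period. Call the observations of period $i$ in $B_{i+1}$ *stray*. There are at most $n/J$ stray observations in all, and $B_{J+1}$ is a single point $z$.

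Let $Z$ be the sum of $\beta_i$ over the periods in which the right half is chosen, and $Z'$ the sum of $\alpha_i$ over the others. Just before the $i$th choice, the $i$th term of either sum has conditional mean $\alpha_i\beta_i/(\alpha_i+\beta_i)\le n/4J$ and conditional variance at most $n^2/4J^2$. By Chebyshev's inequality, there is a sequence of choices for which
$$\max(Z,Z')\le n(1/4+J^{-1/2}).$$
Fix such a sequence, and define a model $H$ as follows.

- A point $j<z$ in $B_i\setminus B_{i+1}$ has distribution $G_1$ if it is in the right half of $B_i$, and $G_2$ if it is in the left half.
- The point $z$ has whichever of $G_1$ and $G_2$ has the smaller rate.
- Points $j>z$ in $B_1$ have the uniform distribution on $\{\pm1,\pm\Gamma\}$.
- Points to the left of $B_1$ have $G_2$, and points to its right have the mirror image of $G_2$.

Then $H\in\mathcal H_0$, $r_-=z$, and $I(H)\ge\Gamma-\log5$.

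Under $H$, each stray response has probability at least $p^2$. Every other response has probability at least $1/4$, except a response $1$ in period $i$ at a point $j<z$ of $B_i\setminus B_{i+1}$, which has probability $p$. Such a response occurs only if the right half was chosen in period $i$, so there are at most $Z$ of them. The whole sequence of responses therefore has probability at least $e^{-n\xi}$, where
$$\xi=\Gamma(1/4+J^{-1/2}+2/J)+\log4 .$$
The mirror-image construction, using $Z'$, gives a model $H'\in\mathcal H_0$ with $r_+=z$ and the same bounds. A correct cell satisfies $c\ge z$ under $H$ and $c<z$ under $H'$. The procedure thus errs on this sequence under one of the two models.

The models which can arise form a finite set, independent of $n$ and of the auxiliary randomization. Integrating over that randomization, we see that their error probabilities sum to at least $e^{-n\xi}$. One of them therefore has efficiency at most $\xi/(\Gamma-\log5)$. Let $\Gamma\to\infty$ and then $J\to\infty$. ∎

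## 4. Remarks

A) Suppose that the regression function is linear on $[r,r+1]$, with slope $\beta$ and root $r+u$, and that both ends have variance $\sigma^2$. Use $R(\rho,1)$ with $\rho>0$. By (C) and the Borel–Cantelli lemma, $c_n=r$ eventually. Let $q$ be the point of $[\rho,1-\rho]$ nearest to $u$. By the strong law, rules ii) and iii) eventually move $N_{r+1}/n$ toward $q$ whenever it is a fixed distance away, so $N_{r+1}/n\to q$.

By Anscombe's theorem, the root of the line through the two sample means is then asymptotically normal, with variance
$$\frac{\sigma^2}{n\beta^2}\Big\{1+\frac{(u-q)^2}{q(1-q)}\Big\}\le\frac{\sigma^2}{n\beta^2(1-\rho)} .$$
When $\rho\le u\le1-\rho$, this equals the asymptotic variance of the optimally tuned Robbins–Monro process.

B) The proportions $1-u$ and $u$ are the limits of those suggested in Remark B of [11]. They can be arbitrarily unbalanced, so by (A) a procedure which always follows them has no positive guarantee. Similarly, a procedure which under some model spends an expected limiting fraction $f$ of its observations away from $r$ and $r+1$ has guarantee at most $(1-f)/2$. This gives a quantitative form to Mukerjee's objection to recurrent designs.

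C) Lemma 3 uses the parametric family only through (9). That inequality holds with the normal constants whenever the errors are sub-Gaussian with parameter $\sigma^2$ and $|m_j|\ge\Delta$. Suppose that a fixed range of $K$ points is known to contain $r$ and $r+1$. Start in this range and use it in i). For $\rho\le1/9$ and $w=1$ we obtain
$$P[c_n\ne r]\le C(n+1)^{5K}\exp(-4n\Delta^2/9\sigma^2),$$
with $C$ independent of $n$.

If $K\ge4$, the constant $4/9$ cannot be improved even when $n$ is known in advance. To see this, end the first phase in the proof of (B) at the first time $t$ with $t+\min(N_1,N_2)\ge n$, and let the second phase last until $n$. For symmetric $F_0$ the estimates change only by $O(1)$. This closes the gap between the exponents of [4] for fixed $K$, although their upper bound depends much better on $K$.

D) The results have the following limits. For $\rho<1/9$, optimality under normal errors is proved only in the minimax sense. For asymmetric $F_0$, the weight $w$ may depend on $D$. The bound on the range in i) serves only to limit the number of terms in our union bounds, and we do not know whether it can be removed. For $\mathcal H_0$ we have found the best guarantee, but not its trade-off against efficiency in a parametric model. Finally, we treat only the number of observations needed for high confidence; the dependence of the cost of a search on the number of points is studied in [8].

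## REFERENCES

[1] BAHADUR, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

[2] BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

[3] BERLEKAMP, E. R. (1964). *Block Coding with Noiseless Feedback.* Ph.D. thesis, Massachusetts Institute of Technology.

[4] CHESHIRE, J., MÉNARD, P. and CARPENTIER, A. (2021). Problem dependent view on structured thresholding bandit problems. *Proc. 38th Internat. Conf. Machine Learning.* arXiv:2106.10166.

[5] DEGENNE, R. (2023). On the existence of a complexity in fixed budget bandit identification. *Proc. 36th Conf. Learning Theory.*

[6] DERMAN, C. (1957). Non-parametric up-and-down experimentation. *Ann. Math. Statist.* **28** 795–797.

[7] DUPAČ, V. and HERKENRATH, U. (1984). On integer stochastic approximation. *Apl. Mat.* **29** 372–383.

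[8] GRETTA, L. and PRICE, E. (2024). Sharp noisy binary search with monotonic probabilities. *Proc. 51st Internat. Colloq. Automata, Languages, and Programming.* arXiv:2311.00840.

[9] KAUFMANN, E., CAPPÉ, O. and GARIVIER, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **17** 1–42.

[10] LOCATELLI, A., GUTZEIT, M. and CARPENTIER, A. (2016). An optimal algorithm for the thresholding bandit problem. *Proc. 33rd Internat. Conf. Machine Learning.* arXiv:1605.08671.

[11] MUKERJEE, H. G. (1981). A stochastic approximation by observations on a discrete lattice using isotonic regression. *Ann. Statist.* **9** 1020–1025.

[12] ORON, A. P., AZRIEL, D. and HOFF, P. D. (2009). Convergence of nonparametric long-memory Phase I designs. arXiv:0908.2616.

[13] ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

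[14] WANG, P.-A., ARIU, K. and PROUTIERE, A. (2024). On universally optimal algorithms for A/B testing. *Proc. 41st Internat. Conf. Machine Learning.* arXiv:2308.12000.

[15] ZIGANGIROV, K. SH. (1970). Upper bounds for the error probability for channels with feedback. *Problemy Peredachi Informatsii* **6** (2) 87–92.
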